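# The Representation of Ising Models by Sets of Directed Acyclic Graphs: The Trade-off below the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Ising models with $n$ vertices, maximum degree $\Delta\ge 3$ and interactions at most $\beta$ are considered in the uniqueness region $0<(\Delta-1)\tanh\beta<1$. Such a model is to be approximated, within a fixed total variation distance, by a mixture of $M$ Bayesian networks of in-degree $k$, each with its own directed acyclic graph (DAG). Put
$$\gamma=\frac{2\ln\coth\beta}{\ln(\Delta-1)}-1 .$$
It is shown that for $k=n^a$, $0<a<1$, the worst case requires exactly $\ln M=n^{1-\gamma a+o(1)}$ if $\gamma a<1$, while one network suffices if $\gamma a>1$. The optimal total size of the probability tables is therefore $\exp(n^{1/(1+\gamma)+o(1)})$ for sets of DAGs and $\exp(n^{1/\gamma+o(1)})$ for one DAG. In the same region, the classes of bounded-degree graphs closed under disjoint union that admit polynomial size are characterized by their strong colouring numbers. They include the planar graphs of bounded degree.

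## 1 Introduction

Probabilistic knowledge can be recorded in an undirected graph (UG) or in a DAG. Ur and Paz [17] compared the two by counting how many graphs of one kind are needed to express the independence statements of a graph of the other kind. They found an exponential gap in both directions.

Their result concerns statements and does not extend to the distributions behind them. Their hard UG is a disjoint union of 4-cycles, and every distribution that factorizes over it also factorizes over a single DAG of in-degree two.

The goal of this paper is to count the DAGs needed for the distribution itself, when approximation is allowed. For Ising models of bounded degree, strictly below the tree uniqueness threshold, we determine the exponent of the worst-case trade-off between the number of DAGs and their in-degree. In the same region we determine which classes of UGs, closed under disjoint union, have representations of polynomial size. The lower bounds allow arbitrary vertex orders and arbitrary tables, and they use no complexity assumption. Earlier work is discussed in section 4.

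## 2 Preliminaries and Basic Definitions

### 2.1 Distributions

All distributions are over $\{-1,1\}^V$, with $|V|=n$. We write
$$\mathrm{TV}(\mu,\nu)=\tfrac12\sum_x|\mu(x)-\nu(x)|,\qquad D(\mu\|\nu)=\sum_x\mu(x)\ln\frac{\mu(x)}{\nu(x)},\qquad \mathrm{BC}(\mu,\nu)=\sum_x\sqrt{\mu(x)\nu(x)}.$$
Pinsker's inequality states that $D\ge 2\,\mathrm{TV}^2$. "Within $\varepsilon$" always refers to TV.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters $\Delta,\beta,\varepsilon,\eta$, but not on $n$, $k$, $r$, the model or the vertex order.

### 2.2 Representation by UGs

Fix $\Delta\ge3$ and $\beta>0$, and put $d=\Delta-1$ and $\theta=\tanh\beta$. **It is assumed throughout that $d\theta<1$.** This is the region strictly below the tree uniqueness threshold. Define $\gamma>1$ by
$$d\theta^2=d^{-\gamma}.$$

**Definition:** A *model* on a UG $G$ of maximum degree at most $\Delta$ is a distribution
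$$\mu(x)\propto\exp\Big(\sum_{uv\in E(G)}J_{uv}x_ux_v+\sum_v h_vx_v\Big),\qquad |J_{uv}|\le\beta,\quad h_v\in\mathbb R .$$
The *ferromagnet* on $G$ is the model with all $J_{uv}=\beta$ and all $h_v=0$.

Given an order $\prec$ on $V$, let $f_v(x)$ be the conditional mean of $x_v$ under $\mu$, given all the variables preceding $v$.

### 2.3 Representation by DAGs

A *network* consists of an order $\prec$, a set $\mathrm{pa}(v)$ of predecessors for each vertex $v$, and functions $g_v$ of $x_{\mathrm{pa}(v)}$ with values in $[-1,1]$. It represents the distribution
$$\nu(x)=\prod_v\frac{1+x_vg_v(x)}2 .$$
Its *in-degree* is $\max_v|\mathrm{pa}(v)|$. Its *size* is the number $\sum_v2^{|\mathrm{pa}(v)|}$ of table entries.

For an order on the vertices of a UG $G$, let $R_r(v)$ be the set of $u\prec v$ joined to $v$ by a path of at most $r$ edges whose inner vertices all come after $v$. Put
$$s_r(G)=\min_\prec\max_v|R_r(v)| .$$
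Then $s_r(G)+1$ is the *strong $r$-colouring number* of Kierstead and Yang [9]. For $r\ge n$, $s_r(G)$ is the treewidth.

### 2.4 Representation by Sets of DAGs

A set of $M$ networks $\nu_j$, with weights $p_j\ge0$ summing to one, represents the *mixture* $\sum_jp_j\nu_j$. The networks may have different orders and different graphs. The size of the mixture is the sum of their sizes.

Let $M_\varepsilon(\mu,k)$ be the least number of networks of in-degree at most $k$ having a mixture within $\varepsilon$ of $\mu$. It is finite, since a point mass is a network.

If a mixture $\nu$ is within $\varepsilon$ of $\mu$, then
$$1-\varepsilon\le\sum_x\min(\mu(x),\nu(x))\le\sum_j\sqrt{p_j}\,\mathrm{BC}(\mu,\nu_j)\le\sqrt M\max_j\mathrm{BC}(\mu,\nu_j).$$
Hence, if $-\ln\mathrm{BC}(\mu,\nu)\ge L$ for every single network $\nu$ of in-degree at most $k$, then
$$\ln M_\varepsilon(\mu,k)\ge 2L+2\ln(1-\varepsilon).\tag{1}$$

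### 2.5 Computing Conditional Means in a UG

We use the tree recursion of Weitz [18], and include its short proof. Put
$$\varphi_J(z)=\operatorname{artanh}(\tanh J\tanh z),\qquad\text{so that}\qquad \varphi_J'(z)=\tfrac12\big(\tanh(z+J)-\tanh(z-J)\big).$$
For real $z$ and $|J|\le\beta$ we have $|\varphi_J|\le\beta$ and $|\varphi_J'|\le\theta$. The function $\varphi_\beta'$ is positive, even and decreasing in $|z|$, and $\varphi_\beta'(0)=\theta$.

Fix an order and a vertex $v$, and let $\Lambda$ be the set of predecessors of $v$. Form a tree whose *nodes* are the self-avoiding paths in $G-\Lambda$ starting at $v$. The children of a path are its extensions by one edge. The root $o$ has at most $\Delta$ children, and every other node has at most $d$.

For a node $a$ with last vertex $w$, put
$$b_a(x)=h_w+\sum_{u\in\Lambda,\ u\sim w}J_{uw}x_u+\sum_{w'}\pm J_{w'w}.\tag{2}$$
The last sum is over the vertices $w'$ of $a$ that are adjacent to $w$, other than the one just before $w$. Let $\varphi_a$ be $\varphi_J$ for the last edge of $a$, and define
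$$H_a=b_a+\sum_{a'\text{ child of }a}\varphi_{a'}(H_{a'}).\tag{3}$$

**Lemma 1:** The signs in (2) can be chosen, independently of $x$, so that $f_v=\tanh H_o$.

**Proof:** Conditioning on $x_\Lambda$ deletes $\Lambda$ and adds the first sum in (2) to the fields. Let $u_1,\dots,u_p$ be the remaining neighbours of $v$, with interactions $J_i$. Let $Z(t_1,\dots,t_p)$ be the partition function after $v$ is deleted and $t_iJ_i$ is added to the field of $u_i$.

The odds of $x_v=1$ equal $e^{2b_o}Z(1,\dots,1)/Z(-1,\dots,-1)$. Write the ratio as a product of $p$ ratios, changing one $t_i$ at a time. The $i$-th ratio is $\exp(2\varphi_{J_i}(H))$, where $\tanh H$ is the mean of $x_{u_i}$ in the model with $t_i=0$, with $t_j=1$ for $j<i$, and with $t_j=-1$ for $j>i$. Repeating the argument at $u_i$ gives (2) and (3). □

Define truncations by
$$H_a^{(0)}=b_a,\qquad H_a^{(r)}=b_a+\sum_{a'}\varphi_{a'}\big(H_{a'}^{(r-1)}\big).$$
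The function $H_a^{(r)}$ involves only the nodes at most $r$ generations below $a$. It therefore depends on a set of at most $N_r=3\Delta d^r$ variables, and this set increases with $r$. Induction on $r$ gives
$$|H_a-H_a^{(r)}|\le\Delta\beta(d\theta)^r.\tag{4}$$
The bound (4) also holds for real $x\in[-1,1]^\Lambda$.

For $u\prec v$, the *influence of $u$ on $v$* is the minimum, over the other variables, of the increase in $f_v$ when $x_u$ changes from $-1$ to $1$. For $u\neq v$ put
$$I_{uv}=2\beta\sum\theta^{\,\mathrm{length}-1},$$
where the sum is over the self-avoiding paths between $u$ and $v$ in $G$. Put $I_{vv}=0$. The matrix $I$ is symmetric, and its row sums are at most
$$A=\frac{2\beta\Delta}{1-d\theta}.$$

**Lemma 2:** For the ferromagnet the following hold.

1. The function $f_v$ is nondecreasing in every variable, and changing $x_u$ changes it by at most $I_{uv}$.
2. Let $(w_0,\dots,w_j)$ be a node with $w_j$ adjacent to $u\in\Lambda$, and let $a_i=(w_0,\dots,w_i)$. If $\varphi_\beta'(H_{a_i})\ge\theta_i$ on $[-1,1]^\Lambda$ for $1\le i\le j$, then the influence of $u$ on $v$ is at least $c\prod_i\theta_i$. One may always take $\theta_i=\theta_*:=\varphi_\beta'(\Delta\beta)$.

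**Proof:** Each edge at the last vertex of $a$ contributes at most $\beta$ to $|H_a|$, so $|H_a|\le\Delta\beta$. By the chain rule,
$$\frac{\partial f_v}{\partial x_u}=\frac{\beta}{\cosh^2H_o}\sum_a\ \prod_{a'}\varphi_\beta'(H_{a'}).$$
Here $a$ ranges over the nodes ending at a neighbour of $u$, and $a'$ ranges over $a$ and its ancestors other than the root. All the terms are positive. Both claims follow by integrating over $x_u\in[-1,1]$. □

## 3 The Number of DAGs Needed for a UG

Weak interactions have quickly decaying effects, so one might expect a small set of sparse DAGs to be enough. One might also expect a set of DAGs to be no better than a single DAG with more parents. In the worst case both expectations fail.

**Theorem A:** Let $0<d\theta<1$, $0<\varepsilon<1$ and $\eta>0$. There are $c,C>0$ such that the following hold for large $n$.

(a) Every model $\mu$ on $n$ vertices satisfies, for all $k\ge C\ln n$,
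$$\ln M_\varepsilon(\mu,k)\le Cn\,k^{-\gamma+\eta}.$$

(b) Let $n$ be even. With probability tending to one, the ferromagnet $\mu$ on a uniformly random $\Delta$-regular graph satisfies, for all $1\le k\le n^{1-\eta}$,
$$\ln M_\varepsilon(\mu,k)\ge cn\,k^{-\gamma-\eta}+2\ln(1-\varepsilon).$$

Since $M_\varepsilon$ is an integer, (a) gives a single network once its right side is less than $\ln2$.

The second result tells when polynomial size is possible.

**Theorem B:** Let $0<d\theta<1$ and $0<\varepsilon<1$. Let $\mathcal G$ be a class of UGs of maximum degree at most $\Delta$, closed under disjoint union. Write $|G|$ for the number of vertices of $G$. The following are equivalent.

1. The ferromagnet on every $G\in\mathcal G$ is within $\varepsilon$ of a mixture of size polynomial in $|G|$.
2. There is a constant $C$ such that $s_r(G)\le Cr$ for all $G\in\mathcal G$ and all positive integers $r\ge\ln|G|$.
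3. For every $0<\delta<1/2$, every model on every $G\in\mathcal G$ is within $\delta$ of a single network of size polynomial in $|G|/\delta$.

In the proofs we may and do assume that $\eta$ is small.

### 3.1 DAGs with Random Parents

Each $f_v$ will be split into a short-range part and a tail. The short-range part is kept, and the tail is estimated without bias from a few randomly chosen variables. For this we need the tail to be a sum of functions of few variables, with small total weight.

For $\lambda>1$ and a function $F$ on $\{-1,1\}^\Lambda$, define
$$\|F\|=\min\sum_{S\subseteq\Lambda}\lambda^{|S|}\|F_S\|_\infty ,$$
where the minimum is over decompositions $F=\sum_SF_S$ in which $F_S$ depends only on $x_S$. This is a norm. It satisfies $\|F\|_\infty\le\|F\|$ and $\|FF'\|\le\|F\|\,\|F'\|$.

Suppose that $F$ depends on at most $N$ variables and that $\|W\|\le\delta\le1/2$. Suppose also that $\psi$ is holomorphic and bounded by $B$ on the closed unit discs centred at the values of $F$. Expanding $\psi(F+W)$ in powers of $W$ and using Cauchy's estimates gives
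$$\|\psi(F+W)\|\le\lambda^N\big(\|\psi(F)\|_\infty+2B\delta\big).\tag{5}$$

**Lemma 3:** For every $\kappa\in(d\theta,1)$ there are $\lambda>1$ and $C$ such that, for every model, order, vertex $v$ and $r\ge0$,
$$\|f_v-\tanh H_o^{(r)}\|\le\frac{C\kappa^r}{\cosh^2h_v}.$$

**Proof:** On the strip $|\operatorname{Im}z|\le1$ we have $|\tanh z|\le2$. Both $\varphi_J$ and $\varphi_J'$ are therefore holomorphic there and bounded by $B=\beta+2$. Put $C_0=2d(\beta+B)$, and choose in turn

- $\delta\in(0,1/2]$ with $\theta+2B\delta<\kappa/d$;
- an integer $\ell$ with $4C_0\kappa^\ell\le\delta$;
- $\lambda\in(1,2]$ with $\lambda^{N_\ell}\le2$ and $\lambda^{N_\ell}(\theta+2B\delta)\le\kappa/d$.

We prove, by induction from the leaves, that every node $a\ne o$ satisfies
$$\|H_a-H_a^{(r)}\|\le C_0\kappa^r\quad\text{for all }r\ge0.\tag{6}$$
At a leaf the difference is zero. Assume (6) for the children $a'$ of $a$.

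*Case $r=0$.* Apply (5) with $\psi=\varphi_{a'}$, $F=H_{a'}^{(\ell)}$ and $W=H_{a'}-F$. This gives $\|\varphi_{a'}(H_{a'})\|\le2(\beta+B)$. Summing over at most $d$ children proves (6).

*Case $r\ge1$.* Fix a child $a'$ and omit its subscript. Then
$$\varphi(H)-\varphi(H^{(r-1)})=\big(H-H^{(r-1)}\big)\int_0^1\varphi'\big(sH+(1-s)H^{(r-1)}\big)\,ds.\tag{7}$$
Write the argument of $\varphi'$ as $F+W$, where
$$F=sH^{(\ell)}+(1-s)H^{(\min(\ell,r-1))}.$$
The function $F$ depends on at most $N_\ell$ variables, and $\|W\|\le2C_0\kappa^\ell\le\delta$ by (6). By (5), the integral in (7) has norm at most $\kappa/d$. Summing over the children proves (6).

The root has at most $2d$ children, so the same computation gives $\|H_o-H_o^{(r)}\|\le2C_0\kappa^r$.

Finally, use (7) with $\tanh$ in place of $\varphi$, and with $H_o,H_o^{(r)}$ as the two arguments. The corresponding $W$ has norm at most $4C_0\kappa^\ell\le\delta$. The corresponding $F$ has values within $\Delta\beta$ of $h_v$. Since $|\cosh z|\ge\cos(1)\cosh(\operatorname{Re}z)$ on the strip, $\tanh'=\cosh^{-2}$ is bounded by $C/\cosh^2h_v$ on the unit discs around these values. Now (5) proves the lemma. □

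**Lemma 4:** For every model $\mu$ and every $k\ge C\ln n$, there is a random network $\nu_\omega$ such that

1. $\mathbb E_\omega\nu_\omega=\mu$;
2. $\mathbb E_\omega D(\nu_\omega\|\mu)\le L:=Cn\,k^{-\gamma+\eta}$;
3. $\nu_\omega$ has in-degree at most $k$ with probability at least $1-1/n$.

**Proof:** Fix any order. Apply Lemma 3 with $\kappa=d^{1+\eta/2}\theta<1$, and let $r$ be a large integer to be chosen below. For each $v$ write
$$f_v-\tanh H_o^{(r)}=\sum_SF_S,\qquad\sum_S\lambda^{|S|}\|F_S\|_\infty\le m_v:=\frac{C\kappa^r}{\cosh^2h_v}.$$

Define a random function $Y$ and a random set $S$ as follows. With probability $\|F_S\|_\infty/m_v$, choose $S$ and put $Y=m_vF_S/\|F_S\|_\infty$. With the remaining probability, put $Y=0$ and $S=\emptyset$. Then
$$\mathbb EY=f_v-\tanh H_o^{(r)},\qquad|Y|\le m_v,\qquad\mathbb E\lambda^{|S|}\le2 .$$
Take $q=d^r$ independent copies $(Y_j,S_j)$, independently for the different vertices, and put
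$$g_v=\tanh H_o^{(r)}+\frac1q\sum_{j=1}^qY_j .$$

We have $|g_v-f_v|\le2m_v$, while
$$1-|f_v|\ge\tfrac12(1-f_v^2)\ge\frac{c}{\cosh^2h_v}.$$
Thus $|g_v|\le1$ once $r$ exceeds a constant, and the $g_v$ define a network $\nu_\omega$. They are independent and $\mathbb E_\omega g_v=f_v$, which proves claim 1.

The divergence of a variable with mean $g$ from one with mean $f$ is at most $(g-f)^2/(1-f^2)$. For every fixed $x$, the variance of $g_v(x)$ is at most $m_v^2/q$. The law under $\nu_\omega$ of the predecessors of $v$ does not involve the samples drawn for $v$. The chain rule therefore gives
$$\mathbb E_\omega D(\nu_\omega\|\mu)\le\frac{Cn\kappa^{2r}}{q}=Cn\,q^{-\gamma+\eta}.\tag{8}$$

The vertex $v$ has at most $3\Delta q+\sum_j|S_j|$ parents. For a suitable constant $C'$, Markov's inequality gives
$$\Pr\Big(\sum_j|S_j|>C'q\Big)\le(2\lambda^{-C'})^q\le e^{-q}.$$
Choose the largest $r$ with $(3\Delta+C')d^r\le k$. Then $q\ge ck\ge2\ln n$. A union bound over $v$ proves claim 3, and (8) proves claim 2. □

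**Corollary 5:** Part (a) of Theorem A holds.

**Proof:** Suppose first that $L\le\varepsilon^2$. By Markov's inequality and claim 3, some $\nu_\omega$ has in-degree at most $k$ and satisfies $D(\nu_\omega\|\mu)\le2\varepsilon^2$. By Pinsker's inequality it is within $\varepsilon$ of $\mu$, so $M_\varepsilon=1$.

Suppose now that $L>\varepsilon^2$. We use Wyner's covering argument [19]. Let $i(\omega,x)=\ln(\nu_\omega(x)/\mu(x))$, where $x$ is drawn from $\nu_\omega$. The negative part of $i$ has mean at most one, so
$$\Pr(i>T)\le\frac{L+1}T .$$
Let $\tilde\nu_\omega$ be $\nu_\omega$ restricted to $\{x:i(\omega,x)\le T\}$. Then
$$\mathbb E_\omega\tilde\nu_\omega(x)^2\le e^T\mu(x)\,\mathbb E_\omega\nu_\omega(x)=e^T\mu(x)^2 .$$
Let $\bar\nu$ be the average of $M$ independent copies of $\nu_\omega$. Applying this variance bound to the restricted parts gives
$$\mathbb E\sum_x|\bar\nu(x)-\mu(x)|\le\sqrt{e^T/M}+\frac{2(L+1)}T .$$
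Replace each copy of in-degree greater than $k$ by the uniform distribution. This adds at most $2/n$ to the expectation.

With $T=8(L+1)/\varepsilon$ and $M=\lceil16e^T/\varepsilon^2\rceil$, the total is less than $2\varepsilon$ for large $n$. Some choice of the copies is therefore within $\varepsilon$ of $\mu$, and $\ln M\le C(L+1)\le CL$. □

### 3.2 Influential Pairs

A network makes an error at $v$ whenever it omits a parent that influences $v$. The next lemma shows that these errors add up, however the network shares parents among its vertices.

**Lemma 6:** Let $\mu$ be the ferromagnet on a graph of maximum degree at most $\Delta$. Let $\nu$ be a network, and define $f_v$ and influences by the order of $\nu$. Let $\alpha,\tau>0$ and $K\ge0$. Let $P_v\supseteq\mathrm{pa}(v)$ be sets of vertices, and let $\mathcal P$ be a set of pairs $(u,v)$ with $u\prec v$. Assume that

1. $I_{uv}\le\alpha$ whenever $u\notin P_v$;
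2. if $(u,v)\in\mathcal P$, then $u\notin P_v$ and the influence of $u$ on $v$ is at least $\tau$;
3. every first member of a pair in $\mathcal P$ lies in at most $K$ of the sets $P_v$, where $v$ ranges over the second members.

Then
$$-\ln\mathrm{BC}(\mu,\nu)\ge\frac{c\,\tau^2|\mathcal P|}{1+\alpha K}.$$

**Proof:** Put $\rho=\sqrt{\mu\nu}/\mathrm{BC}(\mu,\nu)$ and $F_v=f_v-g_v$. Then
$$D(\rho\|\mu)+D(\rho\|\nu)=-2\ln\mathrm{BC}(\mu,\nu).$$
Compare both $f_v$ and $g_v$ with the conditional mean of $x_v$ under $\rho$. The chain rule and Pinsker's inequality give
$$\sum_v\mathbb E_\rho F_v^2\le4\big(D(\rho\|\mu)+D(\rho\|\nu)\big).\tag{9}$$
It remains to show that the left side of (9) and $D(\rho\|\mu)$ cannot both be small.

*Step 1. Reduction to independent variables.* Colour the graph properly with $\Delta+1$ colours. This yields an independent set $U$, consisting of first members of pairs, such that the sets $U_v=\{u\in U:(u,v)\in\mathcal P\}$ satisfy
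$$\sum_v|U_v|\ge\frac{|\mathcal P|}{\Delta+1}.$$
From now on $v$ ranges over the second members of pairs.

Fix values of the variables outside $U$ that have positive probability under $\rho$. Let $\pi$ and $\rho'$ be the resulting conditional laws of $x_U$ under $\mu$ and $\rho$. The law $\pi$ is a product, and each of its variables has variance at least $\cosh^{-2}(\Delta\beta)$.

*Step 2. The error under $\pi$.* Fix also the variables in $P_v\cap U$, arbitrarily, and draw the others from $\pi$. Then $g_v$ is constant. Put
$$Z=\sum_{u\in U_v}(x_u-\mathbb Ex_u).$$
By Lemma 2 and assumption 2, the function $F_v-\tau Z/2$ is nondecreasing in the free variables. So is $\operatorname{sgn}Z$. Harris's inequality says that such functions are nonnegatively correlated under a product law. Hence
$$2\,\mathbb E|F_v|\ge\operatorname{Cov}(F_v,\operatorname{sgn}Z)\ge\frac\tau2\,\mathbb E|Z|\ge c\tau\sqrt{|U_v|}.\tag{10}$$
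The last inequality follows from $\mathbb EZ^2\ge c|U_v|$, $\mathbb EZ^4\le C|U_v|^2$ and Hölder's inequality.

*Step 3. Passing from $\pi$ to $\rho'$.* Give $u\in U$ the weight $w_{uv}=\alpha$ if $u\in P_v$, and $w_{uv}=I_{uv}$ otherwise. List $U$ by nonincreasing weight, with $P_v\cap U$ first. This is possible by assumption 1. Let $\delta_{uv}$ be the expected divergence, from $\pi_u$, of the law of $x_u$ under $\rho'$ given the earlier variables of this list.

Consider the laws that draw an initial segment of the list from $\rho'$ and the rest from $\pi$. When the segment is $P_v\cap U$, the bound (10) applies. Extending the segment by a vertex $u\notin P_v$ changes $\mathbb E|F_v|$ by at most $I_{uv}\sqrt{\delta_{uv}/2}$, by Lemma 2 and Pinsker's inequality. Therefore
$$c\tau\sqrt{|U_v|}\le\mathbb E_{\rho'}|F_v|+\sum_{u\in U\setminus P_v}I_{uv}\sqrt{\delta_{uv}/2}.$$
Squaring, and using the Cauchy–Schwarz inequality with $\sum_uI_{uv}\le A$, gives
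$$c\tau^2|U_v|\le2\,\mathbb E_{\rho'}F_v^2+A\sum_{u\in U}w_{uv}\delta_{uv}.\tag{11}$$

*Step 4. Summation over $v$.* Define $\delta_u$ like $\delta_{uv}$, but using one fixed list of $U$ for all $v$. Then $\sum_u\delta_u=D(\rho'\|\pi)$. Further conditioning can only increase the expected divergence from the fixed law $\pi_u$. Hence the marginals on any $T\subseteq U$ satisfy
$$D(\rho'_T\|\pi_T)\le\sum_{u\in T}\delta_u .$$
For $s\ge0$, the set $T(s)=\{u:w_{uv}>s\}$ is an initial segment of the list used for $v$. Consequently
$$\sum_uw_{uv}\delta_{uv}=\int_0^\infty D\big(\rho'_{T(s)}\|\pi_{T(s)}\big)\,ds\le\sum_uw_{uv}\delta_u .$$
By assumption 3, $\sum_vw_{uv}\le\alpha K+A$ for each $u\in U$.

Sum (11) over $v$, and then average under $\rho$ over the variables outside $U$. The average of $D(\rho'\|\pi)$ is at most $D(\rho\|\mu)$. We obtain
$$c\tau^2|\mathcal P|\le2\sum_v\mathbb E_\rho F_v^2+A(A+\alpha K)\,D(\rho\|\mu).$$
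Together with (9), this proves the lemma. □

### 3.3 Random Regular UGs

We now show that no order of a random regular graph avoids having many influential pairs. Three known facts are used.

- **(F1)** For every fixed $\xi>0$, with probability tending to one, all adjacency eigenvalues of a random $\Delta$-regular graph except the largest have modulus at most $2\sqrt d+\xi$ (Friedman [5]; see also Bordenave [4]).
- **(F2)** For every fixed $g$, the expected number of its cycles of length at most $g$ is bounded. With probability tending to one there are thus $o(n)$ of them.
- **(F3)** A graph with $e$ edges, minimum degree at least two and average degree $\bar\Delta$ has at least $2e(\bar\Delta-1)^{r-1}$ non-backtracking walks of $r$ edges (Alon, Hoory and Linial [1]).

**Lemma 7:** With probability tending to one, the ferromagnet on a random $\Delta$-regular graph $G$ has the following property. For every order, and every $r\ge1$ with $d^r\le n$, there is a set $\mathcal P$ of pairs $(u,v)$ with $u\prec v$ such that

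1. $|\mathcal P|\ge cn\,d^{(1-\eta)r}-Cn$;
2. each vertex belongs to at most $Cd^r$ of the pairs;
3. in each pair, the influence of $u$ on $v$ is at least $c\,(\theta d^{-\eta})^r$.

**Proof:** Put $\theta_1=\theta d^{-\eta}$. Choose positive integers $t$ and $B$ with
$$\varphi_\beta'\big(\Delta\beta(d\theta)^t\big)\ge\theta_1,\qquad\theta_1^B\le\theta_* ,$$
and put $g=Bt+t+2$. Let $\zeta>0$ be a small constant with $\Delta(1-6\zeta)-1\ge d^{1-\eta/4}$. Assume that $G$ satisfies (F1), with $\xi$ small, and (F2).

*Step 1. A sparse initial segment.* Let $S$ be the shortest initial segment of the order such that at least $\zeta n$ vertices lie within distance $t+1$ of $S$. At most $\zeta n+C$ vertices do so. The spectral gap in (F1) gives a constant $t'$ such that all but $\zeta n$ vertices lie within distance $t'$ of $S$.

Call a vertex $w$ *free* if $t+1<\operatorname{dist}(w,S)\le t'$ and no cycle of length at most $g$ comes within distance $t$ of $w$. For large $n$, at least $(1-3\zeta)n$ vertices are free.

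*Step 2. Many pairs of free vertices are joined by free walks.* The free vertices induce at least $\Delta n/2-3\zeta\Delta n$ edges. Their average degree is therefore at least $\Delta(1-6\zeta)>2$. Repeatedly delete vertices of degree at most one. This decreases neither the average degree nor the number of edges minus the number of vertices, so at least $cn$ edges remain. By (F3), there are at least
$$cn\,d^{(1-\eta/4)r}$$
non-backtracking walks of $r$ edges using only free vertices.

Let $Q_r(w,w')$ count all non-backtracking walks of $r$ edges from $w$ to $w'$ in $G$. The matrix $Q_r$ is a polynomial $p_r$ in the adjacency matrix, where
$$p_1(z)=z,\qquad p_2(z)=z^2-\Delta,\qquad p_{r+1}(z)=zp_r(z)-d\,p_{r-1}(z)\quad(r\ge2).$$
We have $p_r(\Delta)=\Delta d^{r-1}$. For real $|z|\le2\sqrt d+\xi$, with $\xi$ small, the recurrence gives $|p_r(z)|\le Cd^{(1/2+\eta/4)r}$. Since $d^r\le n$,
$$\sum_{w,w'}Q_r(w,w')^2=\operatorname{tr}Q_r^2\le Cd^{2r}+Cn\,d^{(1+\eta/2)r}\le Cn\,d^{(1+\eta/2)r}.$$
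By the Cauchy–Schwarz inequality, the free walks have at least $cn\,d^{(1-\eta)r}$ distinct pairs of endpoints.

*Step 3. The set $\mathcal P$.* Send each free vertex to a nearest vertex of $S$. Each vertex of $S$ has a bounded number of preimages. Apply this map to the pairs of endpoints, discard the at most $Cn$ pairs whose two images coincide, and order each image pair by $\prec$. This defines $\mathcal P$ and proves claim 1. The members of a pair are at distance at most $r+2t'$, which proves claim 2.

*Step 4. The influence.* Fix $(u,v)\in\mathcal P$, and let $\Lambda\subseteq S$ be the set of predecessors of $v$. Give each free vertex cost one, and every other vertex cost $B$. Among the paths in $G-\Lambda$ from $v$ to a neighbour of $u$, choose a path $v=w_0,\dots,w_j$ of least total cost, not counting $v$. Steps 2 and 3 provide a walk from $v$ to $u$ whose inner vertices are outside $S$. It shows that the least cost is at most $r+C$.

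Let $i\ge1$ with $w_i$ free, and let $a_i=(w_0,\dots,w_i)$. We claim that $b_a=0$ for every node
$$a=(w_0,\dots,w_i,z_1,\dots,z_p),\qquad0\le p\le t .$$
The last vertex of $a$ has no neighbour in $\Lambda$, because $\operatorname{dist}(w_i,S)>t+1$. So the first sum in (2) is empty.

Suppose that the second sum contains a vertex $w'$. If $w'$ is $w_i$ or one of the $z$'s, there is a cycle of length at most $t+1$ within distance $t$ of $w_i$. This is impossible, since $w_i$ is free.

Hence $w'=w_{i'}$ with $i'<i$. In the chosen path, replace $w_{i'+1},\dots,w_{i-1}$ by $z_p,\dots,z_1$. This removes cost at least $i-i'-1$ and adds cost at most $Bt$. The resulting walk contains a path with the same ends and no greater cost. By minimality, $i-i'-1\le Bt$. But then $w_{i'},\dots,w_i,z_1,\dots,z_p$ is a cycle of length at most $g$ through $w_i$, which is again impossible. The claim follows.

Thus $H_{a_i}^{(t)}=0$. By (4) and the choice of $t$, we get $\varphi_\beta'(H_{a_i})\ge\theta_1$ whenever $w_i$ is free. At every other vertex of the path, the corresponding factor is at least $\theta_*\ge\theta_1^B$. By Lemma 2, the influence of $u$ on $v$ is at least $c\,\theta_1^{\,r+C}$. This proves claim 3. □

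**Corollary 8:** Part (b) of Theorem A holds.

**Proof:** Let $\nu$ be a network of in-degree at most $k$, where $1\le k\le n^{1-2\eta}$. Put
$$\alpha=1/k,\qquad P_v=\mathrm{pa}(v)\cup\{u:I_{uv}>1/k\},$$
so that $|P_v|\le(1+A)k$. Let $r$ be the least integer with $d^{(1-\eta)r}\ge C_1k$, where $C_1$ is a large constant. Then $d^r\le n$ for large $n$. Take the pairs given by Lemma 7 for the order of $\nu$.

Discard the at most $(1+A)nk$ pairs with $u\in P_v$. If $C_1$ is large enough, at least $cn\,d^{(1-\eta)r}$ pairs remain.

Next put $K=C_2k\,d^{\eta r}$. At most $(1+A)n\,d^{-\eta r}/C_2$ vertices lie in more than $K$ of the sets $P_v$. By claim 2 of Lemma 7, these vertices belong to at most $Cn\,d^{(1-\eta)r}/C_2$ pairs. Discard those pairs too. If $C_2$ is large enough, at least half of the pairs survive.

Lemma 6 now applies with $\tau=c(\theta d^{-\eta})^r$, and gives
$$-\ln\mathrm{BC}(\mu,\nu)\ge cn\,(d\theta^2)^rd^{-4\eta r}=cn\,d^{-(\gamma+4\eta)r}\ge cn\,k^{-(\gamma+4\eta)/(1-\eta)}.$$
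Since $\eta$ can be taken arbitrarily small, (1) completes the proof. □

**Corollary 9:** Let $0<d\theta<1$ and $0<\varepsilon<1$, and let $n$ tend to infinity through even values. The size needed to approximate every model on $n$ vertices within $\varepsilon$ is
$$\exp\big(n^{1/(1+\gamma)+o(1)}\big)\ \text{ for mixtures},\qquad\exp\big(n^{1/\gamma+o(1)}\big)\ \text{ for single networks}.$$

**Proof:** A mixture of $M$ networks with largest in-degree $k$ has size between $\max(M,2^k)$ and $Mn2^k$. For the upper bounds, use Theorem A(a) with $k=\lceil n^{1/(1+\gamma)}\rceil$ and with $k=\lceil n^{1/(\gamma-2\eta)}\rceil$, respectively.

For the lower bounds, note that size at most $\exp(n^s)$ forces $k\le2n^s$ and $\ln M\le n^s$. This contradicts Theorem A(b) if $s<1/(1+\gamma)$. When $M=1$, it does so for all $s<1/\gamma$. □

As an example, take $\Delta=3$ and $\tanh\beta=1/4$, so that $\gamma=3$. In the worst case one DAG needs size $\exp(n^{1/3+o(1)})$, and a set of DAGs needs size $\exp(n^{1/4+o(1)})$.

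### 3.4 Classes of UGs with Polynomial Representations

**Lemma 10:** For every model $\mu$ on $G$ and every $r\ge1$, there is a network $\nu$ of in-degree at most $s_r(G)$ with
$$D(\mu\|\nu)\le Cn(d\theta)^{2r}.$$

**Proof:** Take an order attaining $s_r(G)$, and put $g_v=\tanh H_o^{(r-1)}$. By (2), this function depends only on the variables in $R_r(v)$. The divergence between variables with means $\tanh H$ and $\tanh H'$ is at most $(H-H')^2/2$. Apply (4) and the chain rule. □

As in [17], the lower bound comes from disjoint copies of one graph.

**Lemma 11:** Let $s_r(G)>k$, and let $\mu$ be the ferromagnet on $m$ disjoint copies of $G$. Then
$$\ln M_\varepsilon(\mu,k)\ge\frac{c\,\theta_*^{2r}\,m}{k+1}+2\ln(1-\varepsilon).$$

**Proof:** Let $\nu$ be a network of in-degree at most $k$. In its order, each copy contains a vertex $v$ with $|R_r(v)|>k$, and hence a vertex $u\in R_r(v)\setminus\mathrm{pa}(v)$. Choose one such pair in each copy. By Lemma 2, each pair has influence at least $c\,\theta_*^r$.

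The $m$ chosen vertices $u$ are distinct. At most half of them are parents of more than $2k$ of the chosen vertices $v$. Discard the corresponding pairs. Now apply Lemma 6 with $P_v=\mathrm{pa}(v)$, $\alpha=A$ and $K=2k$, and then apply (1). □

**Corollary 12:** Theorem B holds.

**Proof:** Assume condition 2. Apply Lemma 10 with $r=\lceil C\ln(|G|/\delta)\rceil$, where $C$ is large. The network has in-degree $O(\ln(|G|/\delta))$, and hence polynomial size. By Pinsker's inequality it is within $\delta$ of the model. Thus condition 3 holds. Condition 3 clearly implies condition 1.

Assume condition 1, with size at most $n^p$ for all $n\ge2$. Take $G\in\mathcal G$ and a positive integer $r\ge\ln|G|$. Form $m=\lceil e^{br}\rceil$ disjoint copies of $G$, where $b$ is a large constant. The union belongs to $\mathcal G$ and has $n\le e^{(b+2)r}$ vertices. Its ferromagnet is therefore within $\varepsilon$ of a mixture with
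$$\ln M\le p(b+2)r,\qquad k\le2p(b+2)r .$$
If $s_r(G)>k$, Lemma 11 gives
$$p(b+2)r\ge\frac{c\,(e^b\theta_*^2)^r}{2p(b+2)r+1}+2\ln(1-\varepsilon).$$
For a sufficiently large $b$, independent of $G$ and $r$, this inequality fails for every $r\ge1$. Hence $s_r(G)\le2p(b+2)r$, which is condition 2. □

Van den Heuvel et al. [7] proved that the strong $r$-colouring number is at most $5r+1$ for planar graphs, and at most $\binom{t-1}2(2r+1)$ for graphs without a $K_t$ minor ($t\ge4$). This gives the following consequence.

**Corollary 13:** Let $d\theta<1$, and fix $t$. Every model on an $n$-vertex graph of maximum degree at most $\Delta$ with no $K_t$ minor is within $\delta$ of a single network of size polynomial in $n/\delta$. In particular, this holds for planar graphs of maximum degree at most $\Delta$.

## 4 Remarks

**Remark 4.1** Mixtures of DAG models were studied by Thiesson et al. [16], and mixtures of sparse autoregressive networks by Goessling and Amit [6], as tools for learning.

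The closest positive results known to us are those of Austin and Podder [3] and of Alpeev [2]. Under mixing hypotheses, they express the entropy per vertex of a Gibbs measure through local conditional entropies in a random order. In our terms, this corresponds to a single network of bounded in-degree with a small divergence per vertex. It does not bound the total variation distance, which concerns the whole distribution.

Long and Servedio [11] and Lin et al. [10] obtained obstacles to simulating undirected or energy-based models under complexity assumptions. We know of no earlier determination of the exponents in Theorem A, or of the criterion in Theorem B.

**Remark 4.2** Several of the tools are classical. Writing a conditional probability as an average of ones with finite range goes back to Kalikow [8]. The sampling in Lemma 4 is Maurey's empirical method [15]. Step 3 of Lemma 6 follows Marton's transportation argument [12], and Step 4 is a weighted form of Shearer's entropy inequality.

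**Remark 4.3** The lower bound survives a limited number of hidden vertices. Suppose that a network of in-degree $k$ has $h$ additional binary vertices, which are summed out. Fix their values and drop their factors. The visible distribution is then bounded above by a sum of $2^h$ networks of in-degree at most $k$.

Its BC with $\mu$ is consequently at most $2^h$ times the largest BC of such a network. In the setting of Theorem A(b), approximation within $\varepsilon$ therefore requires
$$h\ge cn\,k^{-\gamma-\eta}-C .$$

**Remark 4.4** The bounds concern parent sets and tables. They say nothing about running time. Indeed, the ferromagnets of Theorem A(b) can be sampled approximately in polynomial time by Glauber dynamics (Mossel and Sly [13]). The order matters as well: by Lemma 10 a good order gives polynomial size on planar graphs, while by Lemma 7 no order helps on random regular graphs. Pearl's book [14] gives the background on the exact conversion of UGs into DAGs by triangulation, which corresponds to $r\ge n$.

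**Remark 4.5** Two ranges are left open. For $k$ below a constant multiple of $\ln n$, only the lower bound of Theorem A is proved.

For $d\theta\ge1$ no matching upper bound is proved. The models of that range include all those with weaker interactions, and $\gamma$ tends to one as $d\theta$ increases to one. Corollary 9 therefore gives worst-case sizes of at least $\exp(n^{1/2-o(1)})$ for sets of DAGs and $\exp(n^{1-o(1)})$ for one DAG. The second exponent is optimal, since a complete DAG has size less than $2^n$. We do not know whether the first one is.
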